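# The Price of Conversion: Definitional Comparison of Numerals Takes Unary Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unary numbers are convenient in proof assistants because their equations hold by conversion. Binary numbers are fast, but satisfy the same equations only propositionally. Tabareau, Tanter and Sozeau call the resulting failure of proof transfer the *computation problem*, and get around it with univalence. We ask whether a cleverer representation could have both qualities.

We work in any intensional type theory with functions, pairs, universes and inductive types that satisfies the usual normalization theorem. Take any type, any zero and successor on it, and any comparison that is correct on numerals and satisfies `leb (s x) (s y) ≡ leb x y`. We prove that comparing two terms convertible to the numerals $m$ and $n$ takes $\Omega(\min(m,n))$ reduction steps. This holds under every strategy, even when a step may contract many redexes at once. Without axioms, and given an induction principle, the bound covers all closed inputs. We also prove that a definitional eliminator forces the normal form of the numeral $n$ to have at least $n$ nodes. The constant in the time bound must depend on the representation. Postulating function extensionality allows fast literals that are equal, but not convertible, to numerals.

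## 1 Introduction

An equation that holds by conversion looks free: nobody has to prove it, and nobody has to rewrite with it. This article works out what it costs.

Consider the comparison of Peano numbers:

```
leb O     y     ≡ true
leb (S x) O     ≡ false
leb (S x) (S y) ≡ leb x y
```

These equations hold for variables, and proofs use them silently. They also describe a slow algorithm. On the type `Bin` of binary numbers, comparison is exponentially faster, but the third equation becomes a lemma.

**The computation problem.** Tabareau, Tanter and Sozeau [17] transport developments from `nat` to `Bin`. Their *white-box* transport replaces each constant in a term by its binary counterpart. They observe that the result can be ill-typed, because the counterparts lack the computation rules of the originals [17, §2.3]. This is their reason for adding *black-box* transport along equivalences.

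Their example concerns one implementation on one type, and type theory offers many others. A number could be a function, or a record of cached results, or a binary number paired with a unary one that is never evaluated. Moreover, a program that satisfies an equation need not run by unfolding it. *Is there a representation of the natural numbers that keeps the Peano equations definitional and is still fast?* If so, white-box transport would be enough for this example.

**Two lower bounds.** For type theories with the standard normalization property (§2.1), the answer is no.

- *Time.* If a comparison is correct on numerals and satisfies the third equation above, it needs $\Omega(\min(m,n))$ steps on all terms convertible to the numerals $m$ and $n$ (Corollary 3.3). So the unary algorithm is optimal on every such input, up to a constant factor. The same theorem applies to equality tests and to list lookup.
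- *Space.* If the eliminator computes definitionally, the normal form of the numeral $n$ has at least $n$ nodes (Theorem 3.6).

Neither bound restricts the type that represents numbers or the programs that operate on it.

**The argument.** We measure how deeply the comparison reads its first argument. This depth is invariant under conversion, and it bounds the length of every evaluation from below. It tends to infinity, because boundedly deep reading distinguishes only finitely many numbers. So far this is also true of binary comparison. However, a definitional equation makes one finite normal form reduce to itself, so the depth is governed by the heaviest walks in a finite graph. If their weights tend to infinity, they grow linearly.

We first fix the setting and see how far a known technique goes (§2). We then state the bounds and apply them (§3), define the depth (§4), and give the proofs (§5). Three case studies show the limits of the results (§6). §7 discusses related work, and §8 concludes.

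## 2 Views are Not Enough

### 2.1 Terms and Their Cost

We consider intensional type theories with $\Pi$- and $\Sigma$-types, both with $\eta$, with universes, and with inductive types given by eliminators. The latter include `bool`, `nat` and the identity type. Conversion is written $\equiv$. Unless we say *closed*, terms live in a fixed context, which may contain axioms such as univalence.

To count steps, we erase type annotations and replace every type former, with its arguments, by an inert constant. The resulting terms are

$$M,N ::= x \mid \lambda x.M \mid M\,N \mid \langle M,N\rangle \mid M.1 \mid M.2 \mid c(\vec M) \mid e(\vec M;N),$$

where $c$ and $e$ range over countable sets of constructors and eliminators. The *$\beta$-steps* are

$$(\lambda x.M)\,N\to M[N/x],\qquad \langle M_1,M_2\rangle.i\to M_i,\qquad e(\vec M;c(\vec N))\to R_{e,c}[\vec M,\vec N].$$

Each pair $(e,c)$ has at most one right-hand side $R_{e,c}$, whose free variables stand for $\vec M,\vec N$. The last step is said to *match* $c$. An *$\eta$-expansion* replaces a subterm $M$ by $\lambda x.M\,x$ or by $\langle M.1,M.2\rangle$. We write $\twoheadrightarrow$ for a sequence of $\beta$-steps and $\eta$-expansions at arbitrary positions. Erasure is left implicit from now on.

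Our standing hypothesis is normalization, in the following form.

> **(Norm)** Every well-typed term $M$ is convertible to a term $\mathrm{nf}(M)$ such that $M\twoheadrightarrow\mathrm{nf}(M)$. Convertible terms have the same $\mathrm{nf}$. A term convertible to `true` or `false` reaches that constant by $\beta$-steps alone.

This expresses the completeness of the usual conversion algorithm. See [1, 3] for mechanized proofs for core Martin-Löf type theories; for the whole of Coq, normalization is customarily assumed. For statements about closed terms we also use its usual companion, *canonicity*: a closed normal form of an inductive type begins with a constructor.

A *round* is one step of Tait and Martin-Löf's parallel reduction $\Rightarrow$. This is the least reflexive relation, compatible with all term formers, such that

$$(\lambda x.M)\,N\Rightarrow M'[N'/x],\qquad \langle M_1,M_2\rangle.i\Rightarrow M_i',\qquad e(\vec M;c(\vec N))\Rightarrow R_{e,c}[\vec M',\vec N']$$

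whenever each unprimed term is related by $\Rightarrow$ to its primed version. We let $\mathrm{time}(M)$ be the least number of rounds that take $M$ to a Boolean constant.

Any $\beta$-step is a round, and so is the simultaneous contraction of all copies of a shared redex. A lower bound on rounds therefore applies to eager evaluation, lazy evaluation and graph reduction, also under binders.

Since there may be infinitely many constructors, the calculus accommodates primitive integers that compute only on literals, like those of [17, §9]. They may even be unbounded and have constant-cost operations: literals are nullary constructors and operations are eliminators. We do not cover cubical operations, memoizing evaluators, or kernels that identify a machine literal with a successor.

### 2.2 Representations and Views

**Definition 2.1.** A *representation* is a type $A$ with terms $z:A$ and $s:A\to A$. Its *numerals* are $\bar n\triangleq s^n z$.

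- A *definitional eliminator* is a term with the type of `nat_rect`, with $(A,z,s)$ in place of $(\mathtt{nat},\mathtt O,\mathtt S)$, whose two computation rules hold by conversion.
- A *definitional comparison* is a term $\mathsf{leb}:A\to A\to\mathtt{bool}$ such that $\mathsf{leb}\ \bar m\ \bar n$ is convertible to the truth value of $m\le n$ for all $m,n$, and $\mathsf{leb}\,(s\,x)\,(s\,y)\equiv\mathsf{leb}\ x\ y$ for variables $x,y$.

Any representation can be given a definitional eliminator by a *view* [11]:

```
Inductive View : A -> Type :=
 | vz : View z
 | vs : forall x, View x -> View (s x).
```

Let $A^\sharp\triangleq\Sigma x{:}A.\,\mathsf{View}\,x$, with zero $\langle z,\mathsf{vz}\rangle$ and successor $\lambda a.\langle s\,a.1,\mathsf{vs}\ a.1\ a.2\rangle$. Its eliminator is

$$\lambda P\,p_0\,p_s\,a.\ \mathsf{View\_rect}\ (\lambda x\,w.\,P\langle x,w\rangle)\ p_0\ (\lambda x\,w.\,p_s\langle x,w\rangle)\ a.1\ a.2 .$$

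Both computation rules hold, by $\eta$ for pairs. The first projection commutes with zero and successor by conversion, so a definitional comparison on $A$ induces one on $A^\sharp$.

The type $\mathtt{Bin}^\sharp$ comes close to what we want. Its eliminator computes, and a lazy evaluator can compare two pairs in logarithmic time by ignoring their second components. Two defects remain: its normal forms are long, and this fast comparison is not definitional. We show that neither can be repaired.

## 3 The Lower Bounds in Action

### 3.1 Time

The general statement allows two different types. Fix terms

$$s:A\to A,\qquad s':B\to B,\qquad E:A\to B\to\mathtt{bool}.$$

**Definition 3.1.** A pair of terms $a:A$, $b:B$ is *separating* if $E\,a\,b$ is convertible to a Boolean constant $v$, and every infinite set of natural numbers contains $m,n$ for which $E\,(s^m a)\,(s'^{\,n} b)$ is convertible to the other constant.

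**Theorem 3.2 (Time bound).** *Assume (Norm), and suppose that $E\,(s\,x)\,(s'\,y)\equiv E\,x\,y$ for variables $x,y$. There is $\varepsilon>0$ such that, for every separating pair $(a,b)$, every $n$, and all terms $t\equiv s^n a$ and $u\equiv s'^{\,n} b$,*
$$\mathrm{time}(E\,t\,u)\ \ge\ \varepsilon n .$$

The terms $t$ and $u$ are arbitrary within their conversion classes. In particular, each may have been evaluated in advance at no charge.

**Corollary 3.3.** *Assume (Norm). For every definitional comparison there is $\varepsilon>0$ such that $\mathrm{time}(\mathsf{leb}\ t\ u)\ge\varepsilon\min(m,n)$ whenever $t\equiv\bar m$ and $u\equiv\bar n$.*

*Proof.* Every pair of numerals is separating, because an infinite set has differences of either sign and of any magnitude we wish to exceed. Put $k=\min(m,n)$ and apply the theorem to the pair $(\overline{m-k},\overline{n-k})$ with exponent $k$. ∎

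The pair $(z,z)$ gives a linear bound on equal inputs for any correct equality test satisfying $\mathsf{eqb}\,(s\,x)\,(s\,y)\equiv\mathsf{eqb}\ x\ y$.

For a different example, take any correct implementation of Boolean lists and of their indices in which

$$\mathsf{nth}\ (\mathsf{cons}\ \mathtt{false}\ l)\ (s'\,i)\equiv\mathsf{nth}\ l\ i .$$

With $s=\mathsf{cons}\ \mathtt{false}$, the list $[\mathtt{true}]$ and the index zero form a separating pair. So lookup at position $n$ takes $\Omega(n)$ rounds in the worst case, which excludes arrays and balanced trees.

### 3.2 Consequences for Transport

A white-box translation replaces `nat`, `O`, `S`, `leb` and other constants by fixed terms, and leaves the remaining syntax alone. If it always produces well-typed terms, then it preserves conversion, since it must accept every proof by `eq_refl`.

**Corollary 3.4.** *Assume (Norm). Under any conversion-preserving white-box translation, the image of* $\mathtt{leb}\ (\mathtt{double}^k\,1)\ (\mathtt{double}^k\,1)$ *needs $\Omega(2^k)$ rounds.*

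*Proof.* The image of `leb` is a definitional comparison, and the images of both arguments are convertible to $\overline{2^k}$. ∎

On `Bin` this computation takes $O(k)$ steps. The speed-up that [17, §4.3] obtains for numerical inequalities therefore requires breaking conversion, whatever the target representation.

One might hope to compute with closed terms that are not convertible to numerals. Without axioms, induction leaves no such terms.

**Corollary 3.5.** *Assume (Norm) and canonicity. Suppose a closed representation has a closed induction principle, with or without computation rules. Then every closed $t:A$ is convertible to a numeral, so Corollary 3.3 applies to all closed inputs.*

*Proof.* Induction gives a closed proof of $\Sigma n{:}\mathtt{nat}.\ t=\mathsf{iter}\ n\ s\ z$. Its normal form consists of a number $n$ and `eq_refl`. Hence $t\equiv\bar n$. ∎

### 3.3 Space

**Theorem 3.6 (Space bound).** *Assume (Norm). Suppose a representation has terms $\mathsf{pred}$ and $\mathsf{iszero}$ such that, for a variable $x$,*
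$$\mathsf{pred}\,(s\,x)\equiv x,\qquad \mathsf{iszero}\ z\equiv\mathtt{true},\qquad \mathsf{iszero}\,(s\,x)\equiv\mathtt{false}.$$
*Then $\mathrm{nf}(\bar n)$ has at least $n$ nodes. This applies in particular to every representation with a definitional eliminator.*

It follows that no closed choice of zero and successor gives `Bin` a closed definitional eliminator. By Corollary 3.5, each of the $2^k$ binary numbers with $k+1$ digits would be a numeral. They have $k+2$ nodes, and by the theorem at most $k+3$ numerals are that small.

## 4 Reading a Term to a Given Depth

We adapt the indexed terms of Hyland [8] and Wadsworth [19]. This section is untyped.

### 4.1 Two Interpretations

By the standard solution of recursive domain equations [14, 15], there is a complete lattice $D$ with

$$D\ \cong\ [D\to D]\times D\times D\times\prod_c\big(D^{\mathrm{ar}(c)}\big)_\bot .$$

Here $[D\to D]$ is the lattice of Scott-continuous maps, and $L_\bot$ consists of a new least element together with elements $\mathrm{up}(\xi)$ for $\xi\in L$. We write an element as $\xi=(\xi_{\mathrm{fun}},\xi_1,\xi_2,(\xi_c)_c)$.

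For $j\in\{\bot,\top\}$ we define an interpretation $[\![-]\!]^j$, leaving the environment implicit. Abstractions and pairs fill their unused components with $j$:

$$[\![\lambda x.M]\!]=(\xi\mapsto[\![M]\!]_{x:=\xi},\,j,\,j,\,j),\qquad [\![M\,N]\!]=[\![M]\!]_{\mathrm{fun}}([\![N]\!]),$$
$$[\![\langle M,N\rangle]\!]=(j,\,[\![M]\!],\,[\![N]\!],\,j),\qquad [\![M.i]\!]=[\![M]\!]_i .$$

The element $[\![c(\vec N)]\!]$ has $c$-component $\mathrm{up}([\![\vec N]\!])$, and all its other components are $\bot$. The eliminators denote the least family of continuous maps such that

$$F_e(\vec\mu,\xi)=\bigsqcup\big\{[\![R_{e,c}]\!](\vec\mu,\vec\zeta)\ :\ R_{e,c}\text{ exists and }\xi_c=\mathrm{up}(\vec\zeta)\big\}.$$

All clauses are continuous, and the usual substitution lemma holds. Hence $\beta$-steps preserve both interpretations. An $\eta$-expansion overwrites some components by $j$, so it can only decrease $[\![-]\!]^\bot$ and only increase $[\![-]\!]^\top$. This is why we use two interpretations.

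The Boolean constants denote two incomparable elements, which do not depend on $j$.

### 4.2 Marks

Fix a *weighting* $h$, which assigns a natural number to each constructor, with $h(\mathtt{true})=h(\mathtt{false})=0$. For an *index* $\ell\in\mathbb Z\cup\{\infty\}$ we define two continuous maps on $D$.

The *guard* $\gamma_\ell$ is the identity if $\ell\ge1$, and is constantly $\bot$ otherwise.

The *cut* $\pi_\ell$ is constantly $\bot$ if $\ell\le0$, and is the identity if $\ell=\infty$. Otherwise,

$$\pi_\ell\,\xi=(\pi_{\ell-1}\circ\xi_{\mathrm{fun}}\circ\pi_{\ell-1},\ \pi_{\ell-1}\xi_1,\ \pi_{\ell-1}\xi_2,\ (\xi'_c)_c),$$

where $\xi_c'=\mathrm{up}(\pi_{\ell-1}\vec\zeta)$ if $\xi_c=\mathrm{up}(\vec\zeta)$ and $h(c)<\ell$, and $\xi_c'=\bot$ in all other cases. This formula is also valid for $\ell\le0$ and for $\ell=\infty$.

**Lemma 4.1.** *We have $\pi_\ell\le\mathrm{id}$ and $\pi_\ell\pi_m=\pi_{\min(\ell,m)}$. If $h$ is finite-to-one and $\ell<\infty$, then $\pi_\ell$ has finite image.*

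*Proof.* Each claim follows by induction on the finite indices. For the last, $\pi_{\ell-1}\circ f\circ\pi_{\ell-1}$ is determined by a self-map of the finite image of $\pi_{\ell-1}$, and only finitely many constructors have $h(c)<\ell$. ∎

A *marking* $\hat M$ of a term $M$ is obtained by wrapping its subterms in finitely many *marks* $\pi_\ell(-)$ or $\gamma_\ell(-)$, interpreted by the maps above. The following equations hold in both interpretations, by the definitions and Lemma 4.1:

$$(\pi_\ell M)\,N=\pi_{\ell-1}(M\,(\pi_{\ell-1}N)),\quad (\pi_\ell M).i=\pi_{\ell-1}(M.i),\quad \pi_\ell\,c(\vec N)=\gamma_{\ell-h(c)}\,c(\pi_{\ell-1}\vec N);\tag{1}$$

$$(\gamma_\ell M)\,N=\gamma_\ell(M\,N),\quad (\gamma_\ell M).i=\gamma_\ell(M.i),\quad e(\vec M;\gamma_\ell N)=\gamma_\ell\,e(\vec M;N);\tag{2}$$

$$\pi_\ell\gamma_m M=\gamma_m\pi_\ell M,\quad \pi_\ell\pi_mM=\pi_{\min(\ell,m)}M,\quad \gamma_\ell\gamma_mM=\gamma_{\min(\ell,m)}M.\tag{3}$$

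Write $\hat M\leadsto\hat M'$ if, in every environment,

$$[\![\hat M']\!]^\bot\le[\![\hat M]\!]^\bot\qquad\text{and}\qquad[\![\hat M]\!]^\top\le[\![\hat M']\!]^\top .$$

This relation is transitive, and is preserved by marked contexts and by substitution.

**Lemma 4.2 (Lifting).** *Suppose $M$ is taken to $M'$ by a sequence of rounds and $\eta$-expansions. For each marking $\hat M$ of $M$ there is a marking $\hat M'$ of $M'$ such that $\hat M\leadsto\hat M'$ and the following hold.*

1. *Every mark of $\hat M'$ has a* parent *mark in $\hat M$ and a* loss *$w\in\mathbb N$. Its index is the index of its parent minus $w$.*
2. *The positions, kinds, parents and losses of the new marks do not depend on the indices in $\hat M$. They depend on $h$ only through the constructors matched in the sequence.*
3. *The children of a guard are guards with loss $0$.*
4. *If there is no $\eta$-expansion, then $\hat M$ and $\hat M'$ have the same denotations. If moreover $h=0$, every loss is at most the number of rounds.*

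*Proof.* Parents compose and losses add, so it suffices to treat one step. An $\eta$-expansion is performed directly on the marked subterm, and all losses are $0$.

For a round, use induction on the derivation of $M\Rightarrow M'$. The compatibility cases keep the marks at the root and use the induction hypothesis on the subterms. In a redex case, first lift the reductions of the components. What then prevents contraction is the stack of original marks on the abstraction, pair or constructor. Remove them one at a time by (1) and (2), commuting guards past cuts by (3), and contract the redex.

In this process, a guard is moved without loss. A cut is replaced by cuts of loss $1$ and, at a constructor $c$, a guard of loss $h(c)$. Marks supplied by the induction hypothesis are copied or discarded, but not lowered again. Every manipulation preserves both denotations, and none inspects an index. ∎

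A *test* is a marking of a term that $\beta$-reduces to a Boolean constant $v$.

**Lemma 4.3 (Tests).** *A test has the same denotation for both values of $j$ and in all environments. This denotation is either $[\![v]\!]$, and we say that the test* succeeds, *or $\bot$, and we say that it* fails. *If $\hat M\leadsto\hat M'$ and both are tests, they have the same denotation.*

*Proof.* By Lemma 4.2(4), a test has the same denotations as $v$ under a stack of marks. These are $[\![v]\!]$ if all indices in the stack are positive, and $\bot$ otherwise. For the last claim, the two inequalities that define $\leadsto$ compare the same two elements in opposite directions. ∎

## 5 The Lower Bounds: Explained

### 5.1 A Graph for the Equation

Assume the hypotheses of Theorem 3.2 and put $P\triangleq\mathrm{nf}(E\,x\,y)$. Write $P[M,N]$ for the substitution of $M,N$ for $x,y$. Since $P[s\,x,s'y]\equiv E\,x\,y$, (Norm) provides two reductions, which we fix:

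$$\rho_0:\ E\,x\,y\twoheadrightarrow P,\qquad\qquad \rho_1:\ P[s\,x,s'y]\twoheadrightarrow P .$$

A *slot* is a node of $P$ together with a kind, cut or guard. Let $Q$ be the finite set of slots. For $\nu:Q\to\mathbb Z\cup\{\infty\}$, let $P^\nu$ be the marking with exactly one mark in each slot $q$, of index $\nu(q)$. By (3), any marking of $P$ has the same denotations as the $P^\nu$ in which $\nu(q)$ is the least index in slot $q$, or $\infty$ if the slot is empty.

We define a finite weighted directed graph, whose vertices are the slots and a source. Use the weighting $h=0$.

- Lift $\rho_0$ from $E\,(\pi_dx)\,y$. For each resulting mark, in slot $q$ and with loss $w$, add an edge of weight $w$ from the source to $q$.
- Lift $\rho_1$ from $P^\nu[s\,x,s'y]$. For each resulting mark, in slot $q'$, with parent in slot $q$ and with loss $w$, add an edge $q\to q'$ of weight $w$.

By Lemma 4.2(2), the graph depends on neither $d$ nor $\nu$. For $O\subseteq Q$, let $\delta_O(n)$ be the greatest weight of a walk with $n+1$ edges from the source to $O$, or $-\infty$ if there is none.

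Now fix a separating pair $(a,b)$ with value $v$, and put $a_n\triangleq s^na$ and $b_n\triangleq s'^{\,n}b$. Fix a $\beta$-reduction $\rho_2$ from $P[a,b]$ to $v$, and lift it from $P^\nu[a,b]$ with $h=0$. Let $O$ be the set of slots that are parents of the final marks. Let $K\ge0$ bound the losses of those marks.

Call a weighting *adapted* if it vanishes on the finitely many constructors matched in $\rho_0,\rho_1,\rho_2$. All adapted weightings give the same liftings of these three reductions.

Since $E\,a_n\,b_n\equiv v$, the marked term

$$T_{n,d}\triangleq E\,(\pi_d\,a_n)\,b_n$$

is a test for every integer $d$. It succeeds when reading $a_n$ to depth $d$ is enough.

**Lemma 5.1.** *For every adapted weighting, $T_{n,d}$ fails if $d\le\delta_O(n)$, and succeeds if $d>\delta_O(n)+K$.*

*Proof.* Put $\nu_k(q)\triangleq d-\delta_{\{q\}}(k)$. Then $\nu_{k+1}(q')$ is the minimum of $\nu_k(q)-w$ over the edges $q\to q'$ between slots, where $w$ is the weight of the edge. The construction of the graph therefore gives

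$$E\,(\pi_dx)\,y\leadsto P^{\nu_0},\qquad P^{\nu_k}[s\,x,s'y]\leadsto P^{\nu_{k+1}} .$$

Substituting and composing, we obtain

$$T_{n,d}\leadsto P^{\nu_0}[a_n,b_n]\leadsto P^{\nu_1}[a_{n-1},b_{n-1}]\leadsto\cdots\leadsto P^{\nu_n}[a,b]\leadsto\hat v ,$$

where the last step lifts $\rho_2$. The marks of $\hat v$ have indices $\nu_n(q)-w$ with $q\in O$ and $0\le w\le K$, and every $q\in O$ occurs. So one of them is nonpositive if $d\le\delta_O(n)$, and all are positive if $d>\delta_O(n)+K$. Apply Lemma 4.3 to the two ends of the chain. ∎

### 5.2 From Depth to Time

**Lemma 5.2.** *If $t\equiv a_n$ and $u\equiv b_n$, then $\mathrm{time}(E\,t\,u)\ge\delta_O(n)$.*

*Proof.* Take $h=0$, and suppose that $E\,t\,u$ reaches a constant in $m$ rounds. Lift these rounds from $E\,(\pi_{m+1}t)\,u$. By Lemma 4.2(4) all final indices are positive, so this test succeeds.

Normalizing the two unmarked arguments gives

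$$E\,(\pi_{m+1}t)\,u\ \leadsto\ E\,(\pi_{m+1}\mathrm{nf}(a_n))\ \mathrm{nf}(b_n),\qquad T_{n,m+1}\ \leadsto\ E\,(\pi_{m+1}\mathrm{nf}(a_n))\ \mathrm{nf}(b_n).$$

All three terms are tests, by (Norm). By Lemma 4.3, $T_{n,m+1}$ succeeds. Lemma 5.1 then gives $m+1>\delta_O(n)$. ∎

**Lemma 5.3.** *$\delta_O(n)$ tends to infinity with $n$.*

*Proof.* Choose an adapted weighting that is finite-to-one, which is possible because there are countably many constructors. Fix $j$ and an environment.

If the claim is false, Lemma 5.1 gives an integer $d$ and an infinite set $I$ such that $T_{n,d}$ succeeds for all $n\in I$. The map $\pi_d$ has finite image, so we may shrink $I$ to an infinite set on which $\pi_d[\![a_n]\!]$ is constant. For all $m,n\in I$,

$$[\![E\,a_m\,b_n]\!]\ \ge\ [\![E\,(\pi_da_m)\,b_n]\!]\ =\ [\![E\,(\pi_da_n)\,b_n]\!]\ =\ [\![v]\!].$$

Since $(a,b)$ is separating, one of the terms $E\,a_m\,b_n$ $\beta$-reduces to the other constant. The two constants have incomparable denotations, so this is a contradiction. ∎

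*Proof of Theorem 3.2.* Let $r=|Q|$ and $L=r!$, and let $W\ge0$ bound the edge weights. Only finitely many sets $O\subseteq Q$ satisfy $\delta_O(n)\to\infty$. Choose $n_0\ge1$ such that $\delta_O(n)>rW$ for all these sets and all $n\ge n_0$. These choices do not depend on a separating pair.

Take such a set $O$, a number $n'\ge n_0$, and a walk that realizes $\delta_O(n')$. Removing simple cycles from it one after another leaves a simple path, of weight at most $rW$. So some removed cycle has weight at least $1$. Its length $k\le r$ divides $L$, and it passes through a vertex of the original walk. Inserting $iL/k$ copies of it at that vertex shows that

$$\delta_O(n'+iL)\ \ge\ \delta_O(n')+i\ \ge\ i+1\qquad(i\ge0).$$

Every $n\ge n_0$ can be written as $n'+iL$ with $n_0\le n'<n_0+L$. Hence $\delta_O(n)>(n-n_0)/L$.

By Lemma 5.3, this applies to the set $O$ of any separating pair. Lemma 5.2 then gives $\mathrm{time}(E\,t\,u)\ge n/(2L)$ for $n\ge2n_0$. For smaller $n$, at least one round is needed, because $E\,t\,u$ is not a constant. So $\varepsilon=1/(2\max(L,n_0))$ works. ∎

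### 5.3 Counting Nodes

*Proof of Theorem 3.6.* For $0\le k\le n$, mark $\bar n$ as

$$\hat M_k\triangleq\gamma_{\ell_0}\big(s\,(\gamma_{\ell_1}(s\,(\cdots(\gamma_{\ell_n}z)\cdots)))\big),$$

where $\ell_i=\infty$ for $i<k$ and $\ell_i=0$ for $i\ge k$. It has the same denotation as $s^kx$ with $x:=\bot$.

Lift a fixed reduction $\bar n\twoheadrightarrow\mathrm{nf}(\bar n)$ to obtain $\hat M_k\leadsto\hat M_k'$. By Lemma 4.2, the terms $\hat M_k'$ carry only guards, at positions independent of $k$, and each guard has the index of its parent. Let $Z_k$ be the set of nodes that carry a guard of index $0$ in $\hat M_k'$. Then $Z_0\supseteq\cdots\supseteq Z_n$, and $Z_k$ determines the denotations of $\hat M_k'$.

Fix $k<n$ and put $C[-]\triangleq\mathsf{iszero}\,(\mathsf{pred}^k\,[-])$. Since $C[\bar n]\equiv\mathtt{false}$, all the terms $C[\hat M_i]$ and $C[\hat M_i']$ are tests for the constant `false`.

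- The test $C[\hat M_{k+1}]$ succeeds, because $C[s^{k+1}x]$ $\beta$-reduces to `false`.
- The test $C[\hat M_k]$ fails, because by monotonicity its denotation is below $[\![C[\bar k]]\!]=[\![\mathtt{true}]\!]$.

By Lemma 4.3, $C$ also distinguishes $\hat M_{k+1}'$ from $\hat M_k'$. Hence $Z_k\ne Z_{k+1}$. The chain is strictly decreasing, so $Z_0$ has at least $n$ elements. ∎

## 6 Case Studies: How Far Can One Go?

We saw in §2.2 that a definitional eliminator alone does not make comparison slow. Three further examples delimit the time bound.

### 6.1 Any Constant Factor Can Be Gained

**Proposition 6.1.** *For every $k\ge1$ there is a closed representation with a definitional eliminator and a definitional comparison that compares $\mathrm{nf}(\bar m)$ and $\mathrm{nf}(\bar n)$ in $O(k+\min(m,n)/k)$ $\beta$-steps. The implied constant is absolute.*

*Proof.* Represent a number by $k$ unary counters and a $k$-ary Boolean function. Tuple patterns below abbreviate projections, and $\le$ is unary comparison:

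$$\begin{aligned}
z&\triangleq(\mathtt O,\dots,\mathtt O;\ \lambda b_0\dots b_{k-1}.\,b_0),\\
s\,(c_0,\dots,c_{k-1};f)&\triangleq(c_1,\dots,c_{k-1},\mathtt S\,c_0;\ \lambda b_1\dots b_{k-1}\,b_0.\ f\,b_0\,b_1\cdots b_{k-1}),\\
\mathsf{leb}\,(\vec c;f)\,(\vec c\,';f')&\triangleq f\,(c_0\le c_0')\cdots(c_{k-1}\le c_{k-1}').
\end{aligned}$$

In $\mathsf{leb}\,(s\,x)\,(s\,y)$ the two rotations cancel, and $\mathtt S\,c_0\le\mathtt S\,c_0'$ converts to $c_0\le c_0'$. So the equation holds.

By induction on $m$, the $i$-th counter of $\bar m$ is $\lfloor(m+i)/k\rfloor$, and its function selects the position $i$ for which $k$ divides $m+i$. For that $i$, the inequality $(m+i)/k\le\lfloor(n+i)/k\rfloor$ is equivalent to $m\le n$, which proves correctness. Selecting the counters takes $O(k)$ steps, and only one unary comparison is run. Finally, apply $(-)^\sharp$. ∎

Thus no single $\varepsilon$ works for all representations.

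### 6.2 An Axiom Gives Fast Literals

The extension to all inputs in Corollary 3.5 does require the absence of axioms.

**Proposition 6.2.** *Postulate function extensionality. There is a representation $A$ with a definitional eliminator, a comparison satisfying all three equations of §1 by conversion, and a map $\mathsf{lit}:\mathtt{Bin}\to A$ that provably sends each number to its numeral. For binary values $b,b'$, the term $\mathsf{leb}\,(\mathsf{lit}\,b)\,(\mathsf{lit}\,b')$ evaluates in a number of $\beta$-steps linear in their number of digits.*

*Proof.* Let $\mathsf{succ}$, $\mathsf{pred}$, $\mathsf{iszero}$ and $\le$ be the usual operations on `Bin`. Define $\mathsf{succ}$ so that it emits the constructor of positive numbers before inspecting its argument; then $\mathsf{iszero}\,(\mathsf{succ}\,b)\equiv\mathtt{false}$. A *countdown* is an element of

$$C\triangleq\Sigma g{:}\mathtt{nat}\to\mathtt{Bin}.\ \Pi k.\ \mathsf{pred}\,(g\,k)=g\,(\mathtt S\,k).$$

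Define

$$\mathsf{hd}\,c\triangleq c.1\,\mathtt O,\qquad \mathsf{tl}\,c\triangleq\langle\lambda k.\,c.1(\mathtt S\,k),\ \lambda k.\,c.2(\mathtt S\,k)\rangle,\qquad \mathsf{from}\,b\triangleq\langle\lambda k.\,\mathsf{pred}^k\,b,\ \lambda k.\,\mathtt{eq\_refl}\rangle .$$

Let $\mathsf{push}\,c$ prepend $\mathsf{succ}\,(\mathsf{hd}\,c)$ to the first component and the required proof to the second, each by case analysis on $k$. Then $\mathsf{tl}\,(\mathsf{push}\,c)\equiv c$ by $\eta$. On $X\triangleq C\times(C\to\mathtt{bool})$, put

$$\begin{aligned}
\mathsf{ask}\ c\ y&\triangleq\mathsf{if}\ \mathsf{iszero}\,(\mathsf{hd}\,c)\ \mathsf{then}\ \mathtt{true}\ \mathsf{else}\ y.2\ c,&\qquad \mathsf{leb}\ x\ y&\triangleq\mathsf{ask}\ x.1\ y,\\
z&\triangleq\langle\mathsf{from}\,0,\ \lambda c.\,\mathsf{iszero}\,(\mathsf{hd}\,c)\rangle,& s\,y&\triangleq\langle\mathsf{push}\ y.1,\ \lambda c.\,\mathsf{ask}\,(\mathsf{tl}\,c)\,y\rangle,\\
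\mathsf{lit}_X\,b&\triangleq\langle\mathsf{from}\,b,\ \lambda c.\ \mathsf{hd}\,c\le b\rangle .
\end{aligned}$$

The first two equations of `leb` hold by unfolding. For the third,

$$\mathsf{leb}\,(s\,x)\,(s\,y)\equiv\mathsf{ask}\,(\mathsf{tl}\,(\mathsf{push}\ x.1))\,y\equiv\mathsf{leb}\ x\ y .$$

Function extensionality proves $\mathsf{lit}_X\,0=z$ and $\mathsf{lit}_X(\mathsf{succ}\,b)=s\,(\mathsf{lit}_X\,b)$. The first components agree because a countdown is determined by its head, by induction on $k$ and uniqueness of equality proofs in `Bin`. The second components agree pointwise. In the successor case, this is because $\mathsf{ask}\ c'\,(\mathsf{lit}_X\,b)$ equals $\mathsf{hd}\,c'\le b$, and $\mathsf{hd}\,c\le\mathsf{succ}\,b$ holds exactly when $\mathsf{hd}\,(\mathsf{tl}\,c)=\mathsf{pred}\,(\mathsf{hd}\,c)\le b$.

By induction, $\mathsf{lit}_X\,b$ equals the corresponding numeral. Take $A\triangleq X^\sharp$, and let $\mathsf{lit}\,b$ pair $\mathsf{lit}_X\,b$ with the view of that numeral, transported along this equality. A bounded number of steps takes $\mathsf{leb}\,(\mathsf{lit}\,b)\,(\mathsf{lit}\,b')$ to `true` or to $b\le b'$. ∎

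The axiom is never evaluated. It serves to certify new terms as numbers. By Corollary 3.3, only finitely many of these literals are convertible to their numerals.

### 6.3 Addition

The equations of addition imply no similar bound on rounds. They hold by conversion on the Church numerals $\lambda T f x.\,f^nx$, and the sum of two normal numerals normalizes in boundedly many rounds. So does the half of a normal numeral $c$,

$$\lambda T f x.\ \big(c\ (T\times T)\ (\lambda p.\langle p.2,\ f\,p.1\rangle)\ \langle x,x\rangle\big).1 .$$

Once the iteration is unfolded, one round contracts all copies of $\lambda p$, and the next contracts all projections. Parity is computed in the same way by iterating a swap, and the zero test is immediate. Recursion with $c\ \mathtt{nat}\ \mathtt S\ \mathtt O$ as fuel therefore converts a sum $n$ to binary in $O(\log n)$ rounds.

These rounds are enormous, so this is not a practical algorithm. It does show that long numerals alone do not imply the time bound.

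## 7 Related Work

**Proof transfer.** Magaud and Bertot [10] move proofs from unary to binary numbers by turning conversions into explicit rewriting. Tabareau, Tanter and Sozeau [17] isolate the computation problem and avoid it by black-box transport, which Trocq [6] extends to more relations. Ringer et al. [13] make the computation rules a propositional part of a configuration. They remark that definitional rules become propositional when two types have different inductive structure. Theocharis and Brady [18] elaborate custom representations into *extensional* type theory, where the distinction disappears. These works show how to cope with the loss of conversion. To our knowledge, none proves that efficiency forces that loss, and we know of no earlier lower bound that ranges over all representations satisfying a definitional equation.

**Lower bounds for numerals.** The closest results are Parigot's linear lower bound for the predecessor on Church numerals [12], and Colson's theorem that no primitive recursive algorithm on unary numbers computes the minimum in time proportional to the minimum [7]. Both fix the representation, and Colson also restricts the language. Stump and Fu [16] compare the costs of several particular encodings. In Theorem 3.2 the representation and the program are both arbitrary, and the language can express binary comparison. The restriction is a single equation on open terms.

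**Techniques.** Finite projections of a reflexive domain are due to Scott [14], and their propagation through reductions to Hyland [8] and Wadsworth [19]. The idea of charging only for interaction between a term and its context, so that cost is invariant under internal computation, appears in Accattoli et al. [2]. Lemma 5.3 is a fooling-set argument from communication complexity [9]. The pumping step is an elementary case of the periodicity of max-plus systems [4]. Parallel reduction is standard [5]. What is new is the use of a definitional equation to produce a finite max-plus system, which turns an unbounded amount of communication into a linear amount.

## 8 Conclusion

In intensional type theories with the usual normalization property, the computation problem cannot be removed by choosing a better type. A definitional eliminator forces unary space on normal numerals, and a definitional comparison forces unary time on all terms convertible to numerals. A library that compares numbers quickly must therefore give up the equation, as univalent parametricity does, or use inputs that are not convertible to numerals, or rely on a kernel or evaluator outside the setting of §2.1. We leave open whether definitional addition forces many sequential steps, and whether memoization can evade the time bound.
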